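# How strong must the glasses be? A square-root law for copying in analytic Transformers without positional encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Representational collapse in decoder-only Transformers is known to worsen at low precision. We ask how much precision undoes it. We study Transformers of constant depth whose position-wise maps are analytic, with norms and attention logits of size $n^{o(1)}$. This covers GELU, SwiGLU, RMSNorm and logarithmic attention scaling, but not ReLU. Without positional encodings, we determine the best output margin for copying the last of $n$ binary digits: it is $\exp(-n^{1/2\pm o(1)})$ at every fixed depth $L\ge2$. The task therefore needs $n^{1/2\pm o(1)}$ bits of absolute precision, while the first digit can be copied with constant margin. The hard prompts are explicit and do not depend on the weights. The proof bounds over-squashing at every order, which reduces the model to a linear function of subsequence counts. We also construct weight-independent pairs of prompts, with different last digits, whose representations agree to within $\exp(-n^{1/(2L-2)-o(1)})$ under every continuation, including any chain of thought. Both impossibility results extend to rotary encodings with a fixed set of frequencies, with smaller exponents that we do not show to be optimal.

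## 1 Introduction

A language model predicts its next token from one vector, the final representation of the last position. Barbero et al. [1] showed that this vector can become almost identical on distinct prompts, which they called *representational collapse*. They also observed that a frontier model copies the first digit of a long sequence more reliably than the last, and related this to *over-squashing* along the causal mask.

Their analysis leaves open how serious the obstruction is. Its collapsing prompts differ by one repeated token, and $O(\log n)$ bits can suffice to separate such prompts. Its sensitivity bound concerns one token at a time. Both are compatible with collapse being an artefact of short number formats, which would disappear at the logarithmic precision commonly assumed in theory [17].

We show that for analytic Transformers it does not disappear, and we find the precision that copying requires. We bound the *joint* influence of every set of tokens. Up to an error of order $2^{-k}$, the model then sees a phrase in a long context only through the counts of its subsequences of length at most $k$. We exhibit words of length $O(k^2)$ on which no linear function of these counts reveals the last digit.

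Our contributions concern Transformers of constant depth $L\ge2$ whose analyticity parameter $\Lambda$ (Section 2) is $n^{o(1)}$.

- **Over-squashing of every order** (Section 4). Without positional encodings, the joint influence of $r$ tokens placed after a repetitive text of length $n$ is at most $\Lambda(r/n^{1-o(1)})^r$. This holds even though the logits may be large enough for sharp attention.
- **A square-root law** (Section 5). Without positional encodings, and provided $\Lambda$ may be of order $\log n$, the optimal margin for copying the last digit is $\exp(-n^{1/2\pm o(1)})$. Two layers attain this exponent, and no constant depth improves it.
- **Collapse for all weights and continuations** (Section 6). One pair of prompts collapses at a stretched-exponential rate in all such Transformers of a given depth and rotary schedule.

The results are asymptotic, and we report no experiments.

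## 2 Background

Token $x_t$ has embedding $\mathbf h_t^{(0)}$. In layer $\ell$, each head applies position-wise maps $Q,K,V$ to $\mathbf h_t^{(\ell-1)}$ to obtain $\mathbf q_t,\mathbf k_t,\mathbf v_t$. The layer then computes

$$
\mathbf a_t=\frac{\sum_{j\le t}e^{\langle R^t\mathbf q_t,R^j\mathbf k_j\rangle}\mathbf v_j}{\sum_{j\le t}e^{\langle R^t\mathbf q_t,R^j\mathbf k_j\rangle}},
\qquad
\mathbf h_t^{(\ell)}=\psi^{(\ell)}\big(\mathbf h_t^{(\ell-1)},\mathbf a_t^{1},\dots,\mathbf a_t^{H}\big).
$$

The map $\psi^{(\ell)}$ contains the residual connections, normalisation and MLP. A readout map sends the last state $\mathbf h^{(L)}$ to the output $\mathbf y$, which may be a representation, a vector of logits or a probability.

The matrix $R$ implements RoPE [21]. It rotates pairs of coordinates by angles from a set of $m$ frequencies, fixes the other coordinates, and may depend on the head. The case $m=0$ means no positional encoding. We use Euclidean norms, and the maximum of these over the arguments of $\psi^{(\ell)}$.

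The *real inputs* of a position-wise map are those that can arise when each head may return any convex combination of its possible values.

**Definition 2.1.** For $\Lambda\ge2$, a Transformer is *$\Lambda$-analytic* if every position-wise map, including the readout, extends holomorphically to the complex $1/\Lambda$-neighbourhood of its real inputs and has norm at most $\Lambda$ there.

Logits may thus be as large as $\Lambda^2$, and the weights may depend on $n$. For a Pre-LN Transformer with GELU, GeGLU or SwiGLU, one can take $\Lambda$ polynomial in the dimensions, depth, weight norms and inverse normalisation constant $1/\varepsilon$ (Appendix A.1). Throughout, we write

$$
\kappa=(C\Lambda^3)^{2L+1},\qquad \nu=n^{1/(m+1)},
$$

where $C$ is a sufficiently large absolute constant. For constant $L$ and $\Lambda=n^{o(1)}$, we have $\kappa=n^{o(1)}$.

A Transformer with scalar output *copies a digit with margin $\gamma$* if $(-1)^{\text{digit}}\,y\ge\gamma$ on every prompt $\texttt{BOS}\,x\,\texttt{?}$ with $x\in\{0,1\}^n$. We call $\log_2(1/\gamma)$ the precision it needs. This is *absolute* precision: it measures tolerance to additive error, and is not a count of mantissa bits.

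**Existing theory on Transformers.** Retrieving the most recent symbol is a known weakness, both empirically [15] and in idealised models of length generalisation [10, 13]. Lower bounds on precision include exact trade-offs for one layer [3] and logarithmic bounds for regular languages [14]. Chen et al. [4] bound the product of width and precision for deep decoders on composition tasks. They allow arbitrary MLPs, and their exponent decays with depth. Nikolaou et al. [19] show that analytic Transformers are generically injective. Theorem 6.1 shows that this injectivity cannot be numerically robust.

**Decay in attention and over-squashing.** With bounded logits, attention disperses [23] and small edits have small effects [9, 20]. Di Giovanni et al. [6] measure over-squashing in graph networks by mixed second derivatives. Our estimate is an analogue of theirs at all orders.

**Subsequence counts.** Write $\binom uv$ for the number of occurrences of $v$ as a not necessarily contiguous subsequence of $u$. The counts with $|v|\le k$ form the *$k$-deck* of $u$. A word of length $n$ is determined by its deck for some $k=O(\sqrt n)$ [2, 12]. Dudík and Schulman [7] construct distinct words of length $\exp(O(\log^2k))$ with equal $k$-decks.

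We use several classical ideas. Our expansion is a discrete Chen–Fliess series [8], and we handle the counts with the Magnus embedding [16]. The alternating binomial sum is the standard parity argument [18]. Our hard words were suggested by Uhrig's decoupling sequences [22, 24], whose switching times are approximately proportional to the squares near each endpoint.

## 3 Motivating Examples

### 3.1 Copying

The *staircase* $W_s$ consists of runs of lengths $2s-1,2s-3,\dots,3,1$. The runs alternate between the two digits, starting with $0$, so the total length is $s^2$.

| $s$ | $W_s$ | last digit | $\binom{W_s}{0}$ | $\binom{W_s}{01}$ |
|---|---|---|---|---|
| 1 | $0$ | 0 | 1 | 0 |
| 2 | $0^31$ | 1 | 3 | 3 |
| 3 | $0^51^30$ | 0 | 6 | 15 |
| 4 | $0^71^50^31$ | 1 | 10 | 45 |
| 5 | $0^91^70^51^30$ | 0 | 15 | 105 |

The last digit records the parity of $s$. The two counts, however, are the polynomials $\binom{s+1}2$ and $3\binom{s+2}4$, which show no trace of that parity. We will prove that *every* subsequence count is a polynomial in $s$. Copying the last digit from such counts is then as hard as computing the parity of a number of size $\sqrt n$.

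### 3.2 Counting

Counting places a much weaker demand on precision. One uniform head returns the fraction of ones, so at a known length it separates different counts by $\Omega(1/n)$. Given a start token, it also separates $1^n$ from $1^{n+1}$ by $\Omega(n^{-2})$. Logarithmic precision resolves both examples.

## 4 Over-squashing of Every Order

Let $[u]$ denote the binary word $u$ with each digit repeated $b$ times. The block length $b$ is *$N$-admissible* if $b\theta$ lies within $1/N$ of $2\pi\mathbb Z$ for every frequency $\theta$. Without positional encodings we take $b=1$.

Fix any initial text $I$ and any nonempty continuation $J$. We place a phrase $u$ after a repetitive filler and set

$$
F(u)=\mathbf y\big(I\,[(01)^N]\,[u]\,J\big).
$$

The *joint influence* of the digits of a word $v$ of length $r$ is the mixed difference

$$
c_v=\sum_{S\subseteq\{1,\dots,r\}}(-1)^{r-|S|}F(v_S),
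$$

where $v_S$ retains the digits indexed by $S$.

**Theorem 4.1 (Over-squashing of every order).** *Consider a $\Lambda$-analytic Transformer with $L$ layers. Let $N\ge\kappa$ and let $b$ be $N$-admissible. Then $\|c_v\|\le\Lambda(\kappa r/N)^r$ whenever $1\le r=|v|\le N/\kappa$. Moreover, for all $k\ge0$ and $|u|\le N/\kappa$,*

$$
\Big\|F(u)-\sum_{|v|\le k}\binom uv c_v\Big\|\le\Lambda\,2^{-k}.
$$

The theorem makes no assumption that attention is diffuse. The filler enforces this where it is needed: each key in the phrase has many near-copies in the filler, so no query can single it out. This is why $\kappa$ is polynomial in the logit scale. The proof is in Appendix A.2.

## 5 Copying

**Lemma 5.1 (Staircases).** *For every binary word $v$, the count $\binom{W_s}{v}$ is a polynomial in $s\ge0$ of degree at most $2|v|$.*

Polynomiality on even and odd $s$ separately is routine. The content of the lemma is that the two polynomials coincide. With Theorem 4.1, it gives our main result.

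**Theorem 5.2 (The last digit is hidden).** *Given $n$, $L$, $\Lambda$ and the $m$ frequencies, there are explicit distributions $\mu_0,\mu_1$ on $\{0,1\}^n$ with the following properties. Each $\mu_a$ is supported on $O(\sqrt n)$ strings, all ending in $a$. For every $\Lambda$-analytic $L$-layer Transformer with these frequencies, every $I$ and every nonempty $J$,*

$$
\big\|\mathbb E_{x\sim\mu_0}\,\mathbf y(IxJ)-\mathbb E_{x\sim\mu_1}\,\mathbf y(IxJ)\big\|\le 8\Lambda\,2^{-\frac18\sqrt{\nu/\kappa}}.
$$

*In particular, the margin for copying the last digit is at most half this bound.*

The theorem has a consequence that does not refer to number formats. Let $y$ be the probability that the model answers "1". On the equal mixture of $\mu_0$ and $\mu_1$, the sampled answer is correct with probability at most $\frac12+4\Lambda\,2^{-\frac18\sqrt{\nu/\kappa}}$, even in exact arithmetic.

Without positional encodings, the exponent is optimal.

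**Proposition 5.3.** *There are two-layer $O(\log n)$-analytic Transformers without positional encodings that copy (a) the first digit with margin $1/3$, and (b) the last digit with margin $\exp(-O(\sqrt n\log n))$.*

The constructions recover positions from the causal mask, as in [11], and use logarithmic logits, as in [5]. In (b), one position-wise map is a rescaled Chebyshev polynomial that depends on $n$.

**Corollary 5.4 (Square-root law).** *Fix $L\ge2$ and let $C\log n\le\Lambda\le n^{o(1)}$. Among $\Lambda$-analytic $L$-layer Transformers without positional encodings, the optimal margin is $\exp(-n^{1/2\pm o(1)})$ for the last digit and at least $1/3$ for the first.*

In this class, the asymmetry observed in [1] therefore holds for the best possible weights. It separates constant precision from polynomial precision.

**A simple solution at known length.** Analyticity cannot be dropped. Replacing the polynomial in Proposition 5.3(b) by one ReLU unit gives margin $\Omega(n^{-2})$ (Appendix A.3). By Theorem 5.2, an analytic model of constant depth without positional encodings needs $\Lambda\ge n^{\Omega(1/L)}$ to match this.

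## 6 Representational Collapse

Theorem 5.2 concerns an answer given after a fixed continuation. A chain of thought can adapt to the prompt, so ruling it out calls for an individual pair of prompts that remain indistinguishable.

**Theorem 6.1 (Collapse for all weights).** *Fix $L\ge2$, a set of $m$ frequencies, and $\Lambda=\Lambda(n)=n^{o(1)}$. Let $L_*=L-1$ if $m=0$, and $L_*=L$ otherwise. For all large $n$ there are $x,x'\in\{0,1\}^n$ with different last digits such that*

$$
\|\mathbf y(IxJ)-\mathbf y(Ix'J)\|\le\varepsilon_n:=\exp\!\big(-n^{\frac1{2L_*(m+1)}-o(1)}\big)
$$

*for every $\Lambda$-analytic $L$-layer Transformer with these frequencies, every $I$, and every nonempty $J$ of any length.*

The pair is built by nested substitution of Prouhet–Tarry–Escott solutions, following the idea of [7]. Each substitution hides the difference from one more layer.

**Chain of thought.** Let $\mathbf y$ be the vector of logits, and follow both prompts by the same question. Suppose that greedy decoding on the first prompt always has a gap above $2\varepsilon_n$ between its two largest logits. By induction, the second prompt produces the same transcript, however long it is, so one of the two answers is wrong. Under sampling at a fixed positive temperature, transcripts of length $T$ are within total variation $O(T\varepsilon_n)$.

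**Optimality.** For $L=2$, $m=0$ and $\Lambda\ge C\log n$, the exponent $1/2$ is optimal by Proposition 5.3(b). For $L\ge3$ we do not know the optimal exponent for pairs. If distinct words of length $k^{O(1)}$ can have equal $k$-decks, then Theorem 4.1 gives an exponent independent of depth. To our knowledge, the existence of such words is open.

## 7 Conclusion and Future Work

In analytic Transformers of constant depth and subpolynomial norms, representational collapse survives polylogarithmic precision. Without positional encodings, copying the last digit needs $n^{1/2\pm o(1)}$ bits of absolute precision, and explicit staircase prompts witness the lower bound for all weights.

The constant $\kappa$ is large, and the rotary exponents are small when there are many frequencies. Our bounds therefore do not predict the lengths at which present models fail. We also do not cover sliding windows, ALiBi or learned absolute positions. The optimal exponents for RoPE, and for pairs at depth three and above, remain open.

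## A Proofs

All constants hidden by $O(\cdot)$ in this appendix are absolute. On complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear.

### A.1 Preliminaries

**Standard components.** In a Pre-LN Transformer, every sublayer reads a normalised vector. All activations are therefore polynomially bounded in the dimensions, depth and weight norms.

An inverse-polynomial complex perturbation changes the quantity under the square root in RMSNorm or LayerNorm by at most $\varepsilon/2$. The normalisation thus remains holomorphic and polynomially bounded. GELU and SiLU are holomorphic with linear growth on a horizontal strip. Linear maps, products and a fixed number of compositions preserve these polynomial bounds. A final softmax is covered by Lemma A.1 below. This justifies the choice of $\Lambda$ in Section 2.

**A Lipschitz bound.** Let $\phi$ be a position-wise map and $\mathbf h$ a real input. The Schwarz lemma, applied on a complex line through $\mathbf h$, gives

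$$
\|\phi(\mathbf h')-\phi(\mathbf h)\|\le2\Lambda^2\|\mathbf h'-\mathbf h\|\qquad\text{if }\|\mathbf h'-\mathbf h\|<1/\Lambda. \tag{1}
$$

Since $\|\phi\|\le\Lambda$, the same inequality holds for any two real inputs.

**Lemma A.1.** *Let $\omega_j\ge0$ have sum $Z>0$, and let $\omega_j'\in\mathbb C$ satisfy $\sum_j|\omega_j'-\omega_j|\le\eta Z$ with $\eta\le1/2$. Suppose that $\|\mathbf v_j\|,\|\mathbf v_j'\|\le\Lambda$ and $\|\mathbf v_j'-\mathbf v_j\|\le\eta$. Then $Z'=\sum_j\omega_j'$ is nonzero, and the two weighted averages satisfy $\|\mathbf a'-\mathbf a\|\le6\Lambda\eta$.*

*Proof.* We have $|Z'|\ge Z/2$ and

$$
Z'(\mathbf a'-\mathbf a)=\sum_j(\omega_j'-\omega_j)(\mathbf v_j'-\mathbf a)+\sum_j\omega_j(\mathbf v_j'-\mathbf v_j).
$$

The right-hand side has norm at most $3\Lambda\eta Z$. ∎

### A.2 Over-squashing

We interpolate between keeping and deleting each digit of a phrase. Let $b$ be $N$-admissible. For every head we can write $R^b=e^\Theta$, where $\Theta$ is real, skew-symmetric, commutes with $R$, and has norm at most $1/N$.

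Let $\pi_N=I[(01)^N]$ be the *prefix*, and let $n_0$ be its length. Given a phrase $u$ of length $r$ and $z\in\mathbb C^r$, assign to each token of $\pi_N[u]J$ a multiplicity and a rotation $U$:

| token | multiplicity | rotation |
|---|---|---|
| position $t$ of the prefix | $1$ | $R^t$ |
| $s$-th token of block $i$ of $[u]$ | $z_i$ | $R^{n_0+s}e^{(z_1+\dots+z_{i-1})\Theta}$ |
| $s$-th token of $J$ | $1$ | $R^{n_0+s}e^{(z_1+\dots+z_r)\Theta}$ |

The *weighted computation* uses these rotations. It multiplies each term in the numerator and denominator of attention by the multiplicity of its key.

For $z\in\{0,1\}^r$, the retained tokens have exactly the states they would have if the other blocks were deleted. At $z=0$, every block attends only to the prefix, so all blocks with the same digit have the same states and rotations.

Set $B=C_0\Lambda^3$ for a large absolute constant $C_0$, and let $\rho=N/B^{2L+1}$. We take $C\ge24C_0$, so that $N/\kappa\le\rho/24$. For a fixed head and a real vector $\mathbf q$, write

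$$
Z_0(\mathbf q)=\sum_{j\le n_0}e^{\langle\mathbf q,R^j\mathbf k_j\rangle}.
$$

**Lemma A.2.** *Suppose $\rho\ge1$. On the domain $\|z\|_1<\rho$, all states and the output of the weighted computation are holomorphic, and $\|\mathbf y\|\le\Lambda$. Moreover, for every head, every block $i$ of the phrase, and every real $\mathbf q$ with $\|\mathbf q\|\le\Lambda$,*

$$
\sum_{j\in\text{block }i}\big|e^{\langle\mathbf q,U_j\mathbf k_j(z)\rangle}\big|\le Z_0(\mathbf q)/\rho. \tag{2}
$$

*Proof.* We prove the following by induction on $\ell$, simultaneously for all $N$ for which $b$ is admissible, all phrases and all continuations.

> $(H_\ell)$ If $N\ge B^{2\ell+1}$, then on $\|z\|_1<N/B^{2\ell+1}$ the layer-$\ell$ states are holomorphic and satisfy $\|\mathbf h_t^{(\ell)}(z)-\mathbf h_t^{(\ell)}(0)\|\le B^{2\ell}\|z\|_1/N$.

The case $\ell=0$ is immediate. Assume $(H_\ell)$, let $N\ge B^{2\ell+3}$, and fix a head in layer $\ell+1$.

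*Step 1: the prefix contains many near-copies of each key.* Put

$$
M=\big\lfloor N/(4B^{2\ell+1})\big\rfloor\ge N/(8B^{2\ell+1}).
$$

For a digit $a$, apply $(H_\ell)$ to the shorter prefix $\pi_{N-M}$ and the phrase $(01)^Ma$, with multiplicities $(1,\dots,1,0)$. This is allowed because $N-M>N/2$ and $2M<(N-M)/B^{2\ell+1}$.

In this computation, the first $2M$ blocks are exactly the last $2M$ blocks of $\pi_N$. The final block has the states and rotations of a block with digit $a$ placed after $\pi_N$ at $z=0$.

By $(H_\ell)$, every state is within $1/B$ of its value when all multiplicities of the phrase vanish. Those values agree across blocks with digit $a$. Hence the $s$-th token of the final block is within $2/B$ of the $s$-th token of each of the $M$ preceding blocks with digit $a$. Their rotations differ by at most $2M/N\le1/B$.

By (1), their logits against any real $\mathbf q$ with $\|\mathbf q\|\le\Lambda$ differ by $O(\Lambda^3/B)\le1$. Averaging over the $M$ blocks and summing over $s$ gives, for every block $i$ of any phrase placed after $\pi_N$,

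$$
\sum_{j\in\text{block }i}e^{\langle\mathbf q,U_j(0)\mathbf k_j(0)\rangle}\le\frac eM\,Z_0(\mathbf q). \tag{3}
$$

*Step 2: perturbing one layer.* Let $\|z\|_1<N/B^{2\ell+3}$ and put $\delta=B^{2\ell}\|z\|_1/N$, so that $\delta<B^{-3}$. We compare the computation at $z$ with the computation at $0$.

The layer-$\ell$ states move by at most $\delta$, and the rotations by at most $2\delta$. By (1), values and rotated queries and keys move by $O(\Lambda^2\delta)$. Logits therefore move by $O(\Lambda^3\delta)\le1$.

Consider a token after the prefix. Let $Z$ be its attention denominator at $z=0$, which is at least $Z_0$ evaluated at its rotated query. The terms from the prefix and from $J$ change by $O(\Lambda^3\delta)Z$ in total. The terms from the phrase vanish at $z=0$. By (3), their total modulus at $z$ is at most

$$
e^2\|z\|_1Z/M=O(B\delta)Z.
$$

Lemma A.1 applies with $\eta=O(B\delta)\le1/2$. The denominator is nonzero, and the head output moves by $O(\Lambda B\delta)<1/\Lambda$. By (1), the next state is holomorphic and moves by $O(\Lambda^3B\delta)\le B^2\delta$. This proves $(H_{\ell+1})$.

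Against a fixed real $\mathbf q$ of norm at most $\Lambda$, the logits also move by at most $1$. So (3) gives (2), because $e^2/M\le1/\rho$ when $\ell+1\le L$.

Finally, $(H_L)$ keeps the last state within $1/B<1/\Lambda$ of a real input. The readout is therefore holomorphic and bounded by $\Lambda$. ∎

**Lemma A.3.** *Let $G$ be a vector-valued function on binary words of length at most $\varrho/12$. Suppose that for each such word $v$ there is a holomorphic function on $\{z\in\mathbb C^{|v|}:\|z\|_1<\varrho\}$, bounded by $\Lambda$, whose value at the indicator vector of each set $S$ is $G(v_S)$. Then the mixed differences $c_v$ of $G$ satisfy $\|c_v\|\le\Lambda(2r/\varrho)^r$ for $r=|v|\ge1$. Moreover, for $|u|\le\varrho/12$,*

$$
\Big\|G(u)-\sum_{|v|\le k}\binom uv c_v\Big\|\le\Lambda2^{-k}.
$$

*Proof.* The difference $c_v$ is the integral over $[0,1]^r$ of the derivative $\partial_1\cdots\partial_r$ of the extension. A polydisc of radius $\varrho/(2r)$ around any point of this cube lies in the domain. Cauchy's estimate gives the first claim.

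Möbius inversion gives $G(u)=\sum_Sc_{u_S}=\sum_v\binom uvc_v$. The terms of length $r$ have total norm at most

$$
\binom{|u|}r\Lambda(2r/\varrho)^r\le\Lambda(2e|u|/\varrho)^r\le\Lambda2^{-r}.
$$

Summing over $r>k$ proves the second claim. ∎

*Proof of Theorem 4.1.* By Lemma A.2, we may apply Lemma A.3 to $F$ with $\varrho=\rho$. The stated bounds follow from $N/\kappa\le\rho/24$. ∎

### A.3 Copying

Map a word $u$ to the power series $\mathcal M(u)=\prod_i(1+X_{u_i})$ in noncommuting variables $X_0,X_1$. The coefficient of $X_{v_1}\cdots X_{v_r}$ is $\binom uv$. For every integer $j$, including negative $j$, we have $(1+X_a)^j=\sum_i\binom jiX_a^i$. These coefficients are polynomials in $j$.

*Proof of Lemma 5.1.* Let $W_0$ be empty, and let $W_{-s}$ be $W_s$ with the two digits exchanged. For $s\ge1$ we have $W_s=0^{2s-1}W_{1-s}$, and hence

$$
\mathcal M(W_s)=(1+X_0)^{2s-1}\,\mathcal M(W_{1-s}). \tag{4}
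$$

Replacing $s$ by $1-s$ turns (4) into an equivalent identity. It therefore holds for all $s\in\mathbb Z$. Exchanging the digits and replacing $s$ by $-s$ gives

$$
\mathcal M(W_s)=(1+X_1)^{-2s-1}\,\mathcal M(W_{-1-s})\qquad(s\in\mathbb Z). \tag{5}
$$

We show by induction on $|v|$ that $f(s)=\binom{W_s}v$ is a polynomial on $\mathbb Z$. This is clear for the empty word.

For nonempty $v$, compare coefficients in (4) and (5). Both $f(s)-f(1-s)$ and $f(s)-f(-1-s)$ are combinations of counts of shorter words, with polynomial coefficients. By induction, both are polynomials.

Substituting $1-s$ for $s$ in the second and adding the first shows that $f(s)-f(s-2)$ is a polynomial. Hence $f(s)=g(s)+c(-1)^s$ for some polynomial $g$ and constant $c$. But then

$$
f(s)-f(1-s)=g(s)-g(1-s)+2c(-1)^s.
$$

The left-hand side is a polynomial, so $c=0$. Finally, $0\le f(s)\le s^{2|v|}$ for $s\ge1$, which bounds the degree. ∎

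*Proof of Theorem 5.2.* If $\sqrt{\nu/\kappa}\le16$, the bound is at least $2\Lambda$, and any two strings with the required last digits suffice. Otherwise put

$$
N=\lfloor\nu/7\rfloor\ge\nu/14,\qquad k=\Big\lfloor\tfrac12\sqrt{N/\kappa}\Big\rfloor-1,\qquad w=(2k+2)^2.
$$

Then $N\ge\kappa$, $k\ge1$, $w\le N/\kappa$ and $k\ge\frac18\sqrt{\nu/\kappa}-2$.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le b\le(7N)^m$ such that every $b\theta$ is within $2\pi/(7N)$ of $2\pi\mathbb Z$. This $b$ is $N$-admissible, and $(2N+w)b\le(7N)^{m+1}\le n$.

For $1\le s\le2k+2$, let $u_s=0^{w-s^2}W_s$. Let $x_s$ be $[(01)^N][u_s]$, padded on the left with zeros to length $n$. We regard this padding as part of $I$.

Draw $s-1$ from the binomial distribution with $2k+1$ trials and parameter $1/2$. Let $\mu_0$ and $\mu_1$ be the laws of $x_s$ conditioned on $s$ being odd and even, respectively. Strings drawn from $\mu_a$ end in $a$.

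We have

$$
\binom{u_s}v=\sum_{v=0^iv'}\binom{w-s^2}{i}\binom{W_s}{v'}.
$$

By Lemma 5.1, this is a polynomial in $s$ of degree at most $2|v|$. Theorem 4.1 therefore gives a vector-valued polynomial $g$ of degree at most $2k$ such that $\|F(u_s)-g(s)\|\le\Lambda2^{-k}$ for $1\le s\le 2k+2$.

The two conditional expectations of $g(s)$ differ by

$$
2^{-2k}\sum_{j=0}^{2k+1}(-1)^j\binom{2k+1}jg(j+1)=0,
$$

since the sum is a finite difference of order $2k+1$. The two expectations of $\mathbf y$ thus differ by at most $2\Lambda2^{-k}\le8\Lambda2^{-\frac18\sqrt{\nu/\kappa}}$.

If the last digit is copied with margin $\gamma$, these expectations differ by at least $2\gamma$. ∎

*Proof of Proposition 5.3.* The embedding has three coordinates: an indicator of $\texttt{BOS}$, an indicator $\tau$ of being a digit, and a sign $\chi$. The sign is $(-1)^a$ on digit $a$ and zero on other tokens.

The first layer uses the $\texttt{BOS}$ indicator as key and value, with a constant query $\lambda$. At the $j$-th digit it returns $\xi_j=e^\lambda/(e^\lambda+j)$, which we append to the state. In both constructions, $y$ is the output of the second-layer head.

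(a) Take $\lambda=0$, so that $\xi_j=1/(j+1)$. The second layer has query $6\ln(4n)$, key $\tau\xi$ and value $\chi$. The first digit has logit $3\ln(4n)$, and each of the other $n+1$ tokens has logit at most $2\ln(4n)$. The first digit therefore receives weight at least $2/3$, which gives margin at least $1/3$.

(b) Take $\lambda=\ln n$, so that $\xi_j=n/(n+j)$. Define

$$
\zeta(\xi)=1+2\Big(\frac n{2n-1}-\xi\Big).
$$

Then $\zeta(\xi_j)\in[0,1]$ for $j<n$, while $\zeta(\xi_n)\ge1+1/(2n)$.

Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\sqrt n\log_2(4n)\rceil$. It satisfies $|T_r|\le1$ on $[0,1]$, and

$$
T_r(\zeta(\xi_n))\ge\tfrac12\big(1+n^{-1/2}\big)^r\ge2n.
$$

For complex $|\xi|\le2$ we have $|\zeta|\le7$, and hence $|T_r(\zeta)|\le15^r$.

The second layer attends uniformly, with value $\chi\,15^{-r}T_r(\zeta(\xi))$. The last digit outweighs all the others together, and the margin is at least

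$$
15^{-r}\,\frac{2n-(n-1)}{n+2}\ge\tfrac12\,15^{-r}.
$$

In both constructions, all maps are polynomials bounded by $O(\log n)$ on a complex neighbourhood of constant radius. ∎

Corollary 5.4 follows from Theorem 5.2 with $m=0$ and from Proposition 5.3, after adding identity layers.

For the ReLU variant, use the value $\chi\max\{0,\,n/(2n-1)-\xi\}$ in (b). It vanishes on every token except the last digit, where its modulus is at least $1/(4n)$. The margin is then at least $1/(4n(n+2))$.

### A.4 Representational Collapse

*Proof of Theorem 6.1.* Choose $N$ and $b$ as in the proof of Theorem 5.2, and put $w=N/\kappa\le\rho/24$.

*Step 1: the pair.* Let $k\ge2$. For $\alpha\in\{0,1\}^P$, the vector of moments $(\sum_i\alpha_ii^r)_{0\le r\le k}$ takes at most $(2P)^{(k+1)(k+2)/2}$ values. For some $P=O(k^2\log k)$ this is less than $2^P$, so two distinct strings $\alpha,\alpha'$ have equal moments. Deleting their common suffix preserves this equality. We may thus assume that $\alpha_P=0$ and $\alpha'_P=1$.

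Start with $A_0^0=0$ and $A_0^1=1$, and define

$$
A_{\ell+1}^0=A_\ell^{\alpha_1}\cdots A_\ell^{\alpha_P},\qquad A_{\ell+1}^1=A_\ell^{\alpha'_1}\cdots A_\ell^{\alpha'_P}.
$$

Here the superscript is a label. If $m=0$, start instead at level one, with $A_1^0=10$ and $A_1^1=01$.

The words $A_L^0$ and $A_L^1$ end in different digits and have equal length, at most $2P^{L_*}$. We can keep this length at most $w$ with

$$
k=n^{\frac1{2L_*(m+1)}-o(1)}.
$$

Let $x,x'$ be $[(01)^N][A_L^0]$ and $[(01)^N][A_L^1]$, padded on the left to length $n$.

*Step 2: the inductive claim.* Let $u$ be any binary word with $|u|+|A_\ell^0|\le w$, and let $J$ be any continuation. We claim that the layer-$\ell$ states of the tokens of $J$ in

$$
\pi_N[uA_\ell^0]J\qquad\text{and}\qquad\pi_N[uA_\ell^1]J
$$

differ by at most $\delta_\ell$, where

$$
\delta_{\ell+1}=O(\Lambda^7P)\,(\delta_\ell+2^{-k}). \tag{6}
$$

At the initial level we can take $\delta=0$. This is clear for embeddings. When $m=0$ it also holds for the first layer, whose states depend only on the current token and the multiset of earlier tokens.

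Assume the claim at level $\ell$. We may suppose that $\Lambda^3P\delta_\ell\le1$, since otherwise (6) follows from the bound $\Lambda$ on the states. Let $T,T'$ be the two texts at level $\ell+1$. Each contains $P$ consecutive *pieces* of the form $[A_\ell^a]$.

Exchanging pieces one at a time and using the claim gives two facts about layer-$\ell$ states.

1. On $J$, the states in $T$ and $T'$ differ by at most $P\delta_\ell$.
2. On the $i$-th piece of either text, the states are within $P\delta_\ell$ of their *reference* values. These are the values obtained when all earlier pieces are replaced by $[A_\ell^0]$.

*Step 3: cancellation of the reference terms.* Fix a head in layer $\ell+1$ and a token of $J$. Let $\mathbf q$ be the rotated query of this token in $T$, and write $Z_0=Z_0(\mathbf q)$. For a binary word $v$, define

$$
G_a(v)=\frac1{Z_0}\sum_j e^{\langle\mathbf q,R^j\mathbf k_j\rangle}(1,\mathbf v_j),
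$$

where $j$ ranges over the final piece of the text $\pi_N[v][A_\ell^a]$.

Give the digits of $v$ multiplicities $z$, and give those of $A_\ell^a$ multiplicity $1$. By Lemma A.2, this extends $G_a$ holomorphically to $\|z\|_1<\rho/2$. By (2), the extension has norm at most $2\Lambda|A_\ell^a|/\rho\le\Lambda$. So Lemma A.3 applies with $\varrho=\rho/2$.

The series $\mathcal M(A_\ell^0)-1$ has no constant term. By the binomial theorem, every count of length at most $k$ in $u(A_\ell^0)^{i-1}$ is therefore a polynomial in $i$ of degree at most $k$. Consequently, for $1\le i\le P$,

$$
D(i)=(G_1-G_0)\big(u(A_\ell^0)^{i-1}\big)
$$

is within $2\Lambda2^{-k}$ of such a polynomial. Since $\alpha$ and $\alpha'$ have equal moments,

$$
\Big\|\sum_{i=1}^P(\alpha_i-\alpha_i')D(i)\Big\|\le2P\Lambda2^{-k}. \tag{7}
$$

After multiplication by $Z_0$, the sum in (7) is exactly the difference between the reference contributions of the pieces in $T$ and $T'$.

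*Step 4: the remaining errors.* Let $\mathbf S$ and $\mathbf S'$ be the full sums $\sum_je^{\langle\mathbf q,R^j\mathbf k_j\rangle}(1,\mathbf v_j)$ up to the chosen token in $T$ and $T'$. Both use the same $\mathbf q$. Let $Z\ge Z_0$ be the first coordinate of $\mathbf S$.

The tokens of $\pi_N[u]$ contribute equally to both sums. By (1) and the two facts in Step 2, the remaining comparisons change logits by $O(\Lambda^3P\delta_\ell)$ and values by $O(\Lambda^2P\delta_\ell)$. The tokens of $J$ have total weight at most $Z$ in $T$. By (2), the pieces have total weight at most $Z_0$ in either text. Together with (7), this gives

$$
\|\mathbf S-\mathbf S'\|=O(\Lambda^4P)\,(\delta_\ell+2^{-k})\,Z.
$$

Both weighted averages have norm at most $\Lambda$, so they differ by at most $(1+\Lambda)\|\mathbf S-\mathbf S'\|/Z$. Replacing $\mathbf q$ by the actual query in $T'$ adds $O(\Lambda^4P\delta_\ell)$. Applying (1) to $\psi^{(\ell+1)}$ proves (6).

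Finally, iterate (6) with $u$ empty and apply (1) to the readout. We obtain

$$
\|\mathbf y(IxJ)-\mathbf y(Ix'J)\|\le2\Lambda^2\big(O(\Lambda^7P)\big)^L\,2^{-k}.
$$

For fixed $L$, the prefactor is polynomial in $n$. The choice of $k$ in Step 1 completes the proof. ∎
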